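# Sharp convergence rates of the two-level additive method for variational inequalities of the second kind with bounded friction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-level additive Schwarz method for scalar, unconstrained, $H^1$-elliptic variational inequalities of the second kind. The non-differentiable term is a nodal quadrature of Lipschitz convex functions, acting in the volume or on a surface. The known estimates lose, in comparison with linear equations, a factor $1+\ln(H/h)$ in two dimensions and $H/h$ in three. We replace it by a factor which depends on the size of the current error. On uniform meshes of the cube, and for errors below a threshold determined by the coarse mesh, we construct examples showing that the new factor is sharp simultaneously in the two mesh sizes, the overlap and the error. For a fixed relative overlap, the best decay of the energy error which holds uniformly in both meshes is, in three dimensions, $n^{-5}$ for volume friction and $n^{-3}$ for surface friction. In two dimensions it is of the form $\exp(-c\sqrt n)$.

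**Keywords:** domain decomposition methods, variational inequalities of the second kind, friction, lower bounds

**AMS subject classification:** 65N55, 65N30, 65K15

## 1 Introduction

For a linear elliptic equation, the two-level additive Schwarz method reduces the error by a fixed factor in $O(1+H/\delta)$ iterations, where $H$ is the coarse mesh size and $\delta$ is the overlap [6]. This bound is sharp [4] and does not involve the fine mesh size $h$. Badea [1] analyzed the additive method for variational inequalities of the second kind; see [3] for the multiplicative method and [9] for monotone multigrid. His analysis relies on a sign-preserving coarse interpolation [2], [14]. In $H^1$, its squared stability constant is of order $\omega(H/h)$, where
$$\omega(R)=1+\ln R\quad\text{if } d=2,\qquad \omega(R)=R^{d-2}\quad\text{if } d\ge3. \tag{1.1}$$
The best estimate we know is due to Park [12, Corollary 4.4 and Remark 4.5]. It gives $O((1+H/\delta)\,\omega(H/h))$ iterations for any convex nodal term. Park [13] has also shown recently that the worst-case contraction factors of one sweep of several multigrid methods for variational inequalities do deteriorate under refinement. Such factors do not tell at which size of the error the slowdown occurs. This question is specific to inequalities of the second kind. An obstacle can exert an arbitrary force at a single node, whereas the friction force there is limited by the quadrature weight.

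We answer it for scalar problems in $H^1$ without additional constraints. Let the friction be bounded by $\lambda$ and act on a set of dimension $\gamma=d$ or $\gamma=d-1$. We write
$$\mathcal E_*=\lambda^2H^{\gamma+2-d},\qquad \nu=\frac{2\gamma}{d-2}-1\quad(d\ge3),\qquad
\Psi(t)=\begin{cases}1+\ln\max\{1,t\}&\text{if } d=2,\\ \max\{1,t\}^{1/\nu}&\text{if } d\ge3,\end{cases} \tag{1.2}$$
and
$$\Lambda_\infty=\min\{\omega(H/h),\,H^{d-2-\gamma}\},\qquad \Lambda(\varepsilon)=\min\{\Lambda_\infty,\,\Psi(\mathcal E_*/\varepsilon)\}. \tag{1.3}$$
For the usual decompositions, we prove that an energy error of size $\varepsilon$ is reduced by a fixed factor in $O((1+H/\delta)\Lambda(\varepsilon))$ iterations. Our main result is a matching lower bound on uniform meshes of the cube, for every $\varepsilon\le c\,\mathcal E_*$.

Thus the method has the rate known for linear equations until the error reaches $\mathcal E_*$. Afterwards, for fixed $H/\delta$, the best bound valid for all meshes is of order $\mathcal E_*n^{-\nu}$ if $d\ge3$, and of the form $\mathcal E_*e^{-c\sqrt n}$ if $d=2$. The number $\nu+1$ is the critical Sobolev exponent if $\gamma=d$, and the critical trace exponent if $\gamma=d-1$. For instance, with volume friction in three dimensions, $\lambda=1$ and $H/\delta$ fixed, an error of order one is reduced to $h^2$ in $O(\ln(1/h)+(H/h)^{2/5})$ iterations. The two-level estimate in [12] gives $O((H/h)\ln(1/h))$, and the exponent $2/5$ cannot be lowered.

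In Section 2 we relax the decomposition hypothesis of [1] by allowing a defect in the condition on the non-differentiable term. Section 3 contains the algorithm and an abstract estimate. In Section 4 we construct finite element decompositions which trade stability against defect, and we deduce the upper bounds. Section 5 contains the examples and the lower bounds.

## 2 General framework

Let $V$ be a Hilbert space with closed subspaces $V_0,\dots,V_m$. Let $\varphi:V\to\mathbf R$ be convex and continuous. Let $F:V\to\mathbf R$ be Gâteaux differentiable and satisfy, for some $0<\alpha\le\beta$,
$$\tfrac\alpha2\|v-w\|^2\le F(v)-F(w)-\langle F'(w),v-w\rangle\le\tfrac\beta2\|v-w\|^2\quad\text{for all } v,w\in V. \tag{2.1}$$
Our hypothesis involves two constants, $C_0\ge1$ and $\eta\ge0$.

**Assumption 2.1.** *For all $w,v\in V$, the difference $e=v-w$ can be written as $e=\sum_{i=0}^me_i$, $e_i\in V_i$, with*
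$$\sum_{i=0}^m\|e_i\|^2\le C_0^2\|e\|^2, \tag{2.2}$$
$$\sum_{i=0}^m\varphi(w+e_i)\le m\varphi(w)+\varphi(v)+\eta\|e\|. \tag{2.3}$$

For $\eta=0$, (2.3) is condition (3.2) of [1], written for $m+1$ subspaces. We call $\eta$ the defect. The same subspaces will satisfy the assumption for a whole family of pairs $(C_0,\eta)$.

## 3 Subspace correction algorithm and decompositions with a defect

We consider the inequality
$$u\in V:\quad\langle F'(u),v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in V. \tag{3.1}$$
Its solution is the unique minimizer of $E=F+\varphi$. We fix $0<r\le1$ and put $\tau=r/(m+1)$. In minimization form, the additive algorithm of [1] reads as follows.

**Algorithm 3.1.** *Choose $u^0\in V$. Given $u^n$, let $w_i^{n+1}$ minimize $E(u^n+w)$ over $w\in V_i$, for $i=0,\dots,m$, and set $u^{n+1}=u^n+\tau\sum_{i=0}^mw_i^{n+1}$.*

We denote the energy error by $\mathcal E_n=E(u^n)-E(u)$. It satisfies $\mathcal E_n\ge\frac\alpha2\|u^n-u\|^2$. Since $u^{n+1}=(1-r)u^n+\tau\sum_i(u^n+w_i^{n+1})$ and $E$ is strongly convex, we have
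$$\mathcal E_n-\mathcal E_{n+1}\ge\tau\sum_{i=0}^m\big[E(u^n)-E(u^n+w_i^{n+1})\big]\ge\frac{\tau\alpha}2\sum_{i=0}^m\|w_i^{n+1}\|^2. \tag{3.2}$$
The next proof is the argument used for $\eta=0$ in [11], [12], with the defect added.

**Theorem 3.1.** *If (2.1) and Assumption 2.1 hold, then*
$$\mathcal E_{n+1}\le\mathcal E_n-\frac{\tau\alpha}{2\beta C_0^2}\Big(\mathcal E_n-\frac{\eta^2}{\alpha}\Big),\qquad n\ge0. \tag{3.3}$$

*Proof.* We decompose $e=u-u^n$ according to Assumption 2.1 and take $t=\alpha/(2\beta C_0^2)\le1$. From (2.1)–(2.3) and the convexity of $\varphi$,
$$\begin{aligned}\sum_{i=0}^m\big[E(u^n+te_i)-E(u^n)\big]&\le t\big[\langle F'(u^n),e\rangle+\varphi(u)-\varphi(u^n)+\eta\|e\|\big]+\tfrac\beta2t^2C_0^2\|e\|^2\\&\le t\big[-\mathcal E_n-\tfrac\alpha4\|e\|^2+\eta\|e\|\big]\le-t\big[\mathcal E_n-\eta^2/\alpha\big].\end{aligned}$$
As $E(u^n+w_i^{n+1})\le E(u^n+te_i)$, the result follows from (3.2). □

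## 4 Convergence rates for the two-level method

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be shape regular, quasi-uniform simplicial meshes of sizes $h\le H\le1$. We fix a part $\Gamma_D$ of $\partial\Omega$ of positive measure, which is a union of faces of coarse elements.

The spaces $V=V_h$ and $V_0$ consist of the continuous piecewise linear functions on $\mathcal T_h$ and $\mathcal T_H$, respectively, which vanish on $\Gamma_D$. We write $|v|_{1,G}=\|\nabla v\|_{L^2(G)}$ and $\|v\|=|v|_{1,\Omega}$. The nodal interpolation on $\mathcal T_h$ is denoted by $L_h$.

Let $\Omega=\bigcup_{i=1}^m\Omega_i$ be an overlapping decomposition aligned with $\mathcal T_h$. Each $\Omega_i$ is the union of the subdomains of one color, and $V_i=\{v\in V_h: v=0\text{ in }\Omega\setminus\Omega_i\}$. Let $\theta_i\ge0$ be a piecewise linear partition of unity with $\theta_i=0$ in $\Omega\setminus\Omega_i$, and let $\Theta\ge1$ satisfy
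$$\sum_{i=1}^m\|L_h(\theta_iz)\|^2\le\Theta\big(\|z\|^2+H^{-2}\|z\|_{L^2(\Omega)}^2\big)\quad\text{for all } z\in V_h. \tag{4.1}$$
The bound $|\nabla\theta_i|\le C/\delta$ alone allows $\Theta=C(1+H/\delta)^2$. In the usual decompositions, each subdomain consists of a bounded number of coarse elements enlarged by a layer of width $\delta$. Then one can take $\Theta=C(1+H/\delta)$; see [6] and [15, Lemmas 3.9 and 3.10].

The friction acts on a fixed set $\Gamma$. Either $\Gamma=\overline\Omega$ and $\gamma=d$, or $\Gamma$ is a finite union of $(d-1)$-dimensional polytopes in $\overline\Omega$ and $\gamma=d-1$. With $\Gamma_h$ the set of fine nodes on $\Gamma$, we assume that
$$\varphi(v)=\sum_{x\in\Gamma_h}s_x\phi_x(v(x)),\qquad0\le s_x\le\lambda h^\gamma,\qquad\phi_x:\mathbf R\to\mathbf R\text{ convex and 1-Lipschitz}, \tag{4.2}$$
where $\lambda>0$. The main example is the nodal quadrature of $\int_\Gamma g|v|$ with a bounded $g\ge0$.

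In this section, $c$ and $C$ are positive constants depending only on $\Omega,\Gamma,\Gamma_D,m,r,\alpha,\beta$ and the regularity of the meshes.

### 4.1 The decomposition

For $0<\rho\le H$ we put
$$\kappa(\rho)=H^{d-2}/\omega(H/\rho).$$
This increasing function gives the order of the capacity of a small ball of radius $\rho$ in a coarse element. It satisfies $\kappa(\rho)\le\rho^{d-2}$. The following lemma is a discrete form of the critical Sobolev, trace and Trudinger inequalities. Its proof uses the familiar splitting of a potential into near and far parts, as in [8].

**Lemma 4.1.** *Let $T$ be a coarse element, or a convex union of a bounded number of them, and let $\bar v_T$ be the integral mean of $v\in V_h$ over $T$. There is a constant $C_1$ such that, for all $S\subset\Gamma_h\cap T$ and $h\le\rho\le H$,*
$$h^\gamma\sum_{x\in S}|v(x)-\bar v_T|\le C_1\kappa(\rho)^{-1/2}|v|_{1,T}\,\big(h^\gamma\#S+\rho^\gamma\big). \tag{4.3}$$

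*Proof.* Since $T$ is convex, we have
$$|v(x)-\bar v_T|\le C\int_T|\nabla v(y)|\,|x-y|^{1-d}dy;$$
see [7, Lemma 7.16]. On each fine element, $\nabla v$ is constant, and the integrals of $|x-y|^{1-d}$ and $(h+|x-y|)^{1-d}$ are comparable. We may therefore use the second kernel. By the Cauchy–Schwarz inequality, the square of the left side of (4.3) is at most
$$C|v|_{1,T}^2\,h^{2\gamma}\sum_{x,x'\in S}I(x,x'),\qquad I(x,x')=\int_T(h+|x-y|)^{1-d}(h+|x'-y|)^{1-d}dy.$$

Let $t=\max\{h,|x-x'|\}$. In the region $|y-x|\le2t$, the smaller of the two factors is at most $Ct^{1-d}$, and each factor has integral at most $Ct$. In the remaining region, the integrand is at most $C|x-y|^{2-2d}$. Hence $I(x,x')\le C/\kappa(\min\{t,H\})$.

A ball of radius $t\ge h$ contains at most $C(t/h)^\gamma$ nodes of $\Gamma_h$. For fixed $x$, we separate the nodes with $|x'-x|>\rho$ and divide the others into dyadic shells. Using $\omega(RR')\le\omega(R)\omega(R')$, we get
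$$h^\gamma\sum_{x'\in S}I(x,x')\le\frac C{\kappa(\rho)}\Big(h^\gamma\#S+\rho^\gamma\sum_{j\ge0}2^{-j\gamma}\omega(2^{j+1})\Big).$$
The series converges because $\gamma>d-2$. Summation over $x\in S$ gives (4.3). □

The interpolation of [2], [14] uses the minimum of $|e|$ on a patch. We use a shrunken mean instead, which lets the coarse component overshoot on a small set.

**Proposition 4.1.** *Suppose that (4.1) and (4.2) hold. Then, for every $R\ge1$, Assumption 2.1 holds with*
$$C_0^2=C\,\Theta\,\omega(R),\qquad\eta^2=C\,\mathcal E_*R^{-2\gamma}\omega(R). \tag{4.4}$$
*It also holds with $C_0^2=C\,\Theta\Lambda_\infty$ and $\eta=0$.*

*Proof.* Let $e=v-w$, and let thresholds $t_T\ge0$, $T\in\mathcal T_H$, be given. Put
$$c_T=\operatorname{sgn}(\bar e_T)\,(|\bar e_T|-t_T)_+ .$$
We define $e_0\in V_0$ at a coarse vertex $X$ as follows. If $X\notin\Gamma_D$ and all $c_T$ with $T\ni X$ have the same sign, then $e_0(X)$ is the one of least modulus. Otherwise $e_0(X)=0$. We set $e_i=L_h(\theta_i(e-e_0))$ for $i\ge1$.

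If $X\notin\Gamma_D$, the value $e_0(X)$ lies in the convex hull of the numbers $c_T$, $T\ni X$. We use the Poincaré inequality on the patch $G_X$ of $X$ in this case, and the Friedrichs inequality if $X\in\Gamma_D$. For $T\ni X$ they give
$$|e_0(X)-\bar e_T|\le\max_{T'\ni X}t_{T'}+CH^{1-d/2}|e|_{1,G_X}.$$
It follows that $\|e_0\|^2+H^{-2}\|e-e_0\|^2_{L^2(\Omega)}\le C(\|e\|^2+H^{d-2}\sum_Tt_T^2)$. By (4.1),
$$\sum_{i=0}^m\|e_i\|^2\le C\Theta\Big(\|e\|^2+H^{d-2}\sum_Tt_T^2\Big). \tag{4.5}$$

Next, fix $x\in\Gamma_h$ and let $\psi(t)=\phi_x(w(x)+t)-\phi_x(w(x))$. Convexity and $\psi(0)=0$ give
$$\sum_{i\ge1}\psi(e_i(x))\le\psi(e(x)-e_0(x)).$$
They also give $\psi(t)+\psi(e(x)-t)\le\psi(e(x))$ for $t$ between $0$ and $e(x)$. The left side of this last inequality is 2-Lipschitz in $t$. Hence, if $\Delta_x$ is the distance from $e_0(x)$ to the segment with ends $0$ and $e(x)$,
$$\sum_{i=0}^m\varphi(w+e_i)-m\varphi(w)-\varphi(v)\le2\lambda h^\gamma\sum_{x\in\Gamma_h}\Delta_x. \tag{4.6}$$
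On $T$, the function $e_0$ lies between $0$ and $c_T$. So, for $x\in T$, we have $\Delta_x=0$ if $c_T=0$, and in every case
$$\Delta_x\le(|e(x)-\bar e_T|-t_T)_+ .$$

We now make three choices of the thresholds.

(a) Let $R\le H/h$, $\rho=H/R$ and $t_T=C_1\kappa(\rho)^{-1/2}|e|_{1,T}$. Then (4.5) gives the value of $C_0$ in (4.4). We apply (4.3) to the set of nodes of $\Gamma_h\cap T$ where $|e-\bar e_T|>t_T$, and obtain
$$h^\gamma\sum_{x\in\Gamma_h\cap T}\Delta_x\le\rho^\gamma t_T.$$
At most $CH^{-\gamma}$ coarse elements meet $\Gamma$. Therefore the right side of (4.6) is at most $C\lambda\rho^\gamma H^{-\gamma/2}\kappa(\rho)^{-1/2}\|e\|$. This gives the value of $\eta$ in (4.4).

(b) Let $t_T=2C_1\kappa(h)^{-1/2}|e|_{1,T}$. Inequality (4.3), with $\rho=h$ and $S$ a single node, shows that all $\Delta_x$ vanish. We recover the known pair $C_0^2=C\Theta\,\omega(H/h)$, $\eta=0$. This also proves (4.4) for $R>H/h$.

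(c) Let $t_T=|\bar e_T|$ if $T$ meets $\Gamma$, and $t_T=0$ otherwise. Again all $\Delta_x$ vanish. On the union $G$ of the elements meeting $\Gamma$, we have $\|e\|^2_{L^2(G)}\le CH^{d-\gamma}\|e\|^2$. For $\gamma=d$ this is the Friedrichs inequality. For $\gamma=d-1$, we extend $e$ to $H^1(\mathbf R^d)$ and use the trace inequality on the hyperplanes parallel to each piece of $\Gamma$. Thus (4.5) gives $C_0^2=C\Theta H^{d-2-\gamma}$. □

### 4.2 Error estimates

**Theorem 4.1.** *In the finite element setting above, suppose that (2.1), (4.1) and (4.2) hold. For any $u^0\in V_h$, and as long as $\mathcal E_n>0$, Algorithm 3.1 satisfies*
$$\mathcal E_{n+1}\le\Big(1-\frac c{\Theta\,\Lambda(\mathcal E_n)}\Big)\mathcal E_n. \tag{4.7}$$
*Consequently, for all $n\ge0$:*

*(i) if $d\ge3$,*
$$\mathcal E_n\le e^{-cn/\Theta}\mathcal E_0+C\mathcal E_*(1+n/\Theta)^{-\nu}; \tag{4.8}$$

*(ii) if $d=2$,*
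$$\mathcal E_n\le e^{-cn/\Theta}\mathcal E_0+C\mathcal E_*e^{-c\sqrt{n/\Theta}}. \tag{4.9}$$

*Proof.* The quantity $R^{-2\gamma}\omega(R)$ equals $\omega(R)^{-\nu}$ if $d\ge3$, and is at most $1/R$ if $d=2$. We can therefore choose $R$ in (4.4) so that $\eta^2\le\alpha\mathcal E_n/2$ and $\omega(R)\le C\Psi(\mathcal E_*/\mathcal E_n)$. Theorem 3.1, applied with this pair and with the pair without defect, gives (4.7).

For the rest we may assume $\mathcal E_n>0$. Put $\Psi_k=\Psi(\mathcal E_*/\mathcal E_k)$ and $a=c/\Theta$, so that $\mathcal E_{k+1}\le e^{-a/\Psi_k}\mathcal E_k$. If $\mathcal E_k\ge\mathcal E_*$ for at least half of the indices $k<n$, then $\mathcal E_n\le e^{-an/2}\mathcal E_0$.

Otherwise $\mathcal E_k<\mathcal E_*$ for more than half of them. For each such $k$,
$$\Psi_{k+1}\ge\Psi_k+a/\nu\quad\text{if } d\ge3,\qquad\Psi_{k+1}^2\ge\Psi_k^2+2a\quad\text{if } d=2.$$
Since then $\mathcal E_n=\mathcal E_*\Psi_n^{-\nu}$ or $\mathcal E_n=\mathcal E_*e^{1-\Psi_n}$, respectively, we obtain (4.8) and (4.9). □

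## 5 Lower bounds for the two-level method

In our examples, the initial error is nearly constant away from an array of small sets on which it vanishes. Its energy is governed by their capacity, as for perforated domains [5]. Here, however, no Dirichlet condition is imposed on these sets. Only a bounded friction holds them, and the coarse correction may move them. We shall show that the available energy is too small to release most of them.

### 5.1 The model problem

We use the following *model setting*.

- The domain is $\Omega=(0,1)^d$, with $\Gamma_D=\partial\Omega$. The friction set is $\Gamma=\overline\Omega$ or $\Gamma=\overline\Omega\cap\{x_d=1/2\}$.
- The meshes are the Kuhn triangulations of the uniform cubic grids of sides $H$ and $h$. That is, each cube is cut into $d!$ simplices according to the order of its local coordinates.
- The number $1/H\ge3$ is an odd integer. The ratio $H/h$ is a multiple of 4 and is at least $R_0$, where $R_0=R_0(d)\ge16$ is fixed in Lemma 5.1.
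- The overlap $\delta\le H/8$ is a positive multiple of $h$. Each closed coarse cube $Q$ gives the subdomain $Q^\delta=\{x\in\Omega:\operatorname{dist}_\infty(x,Q)<\delta\}$. The subdomains receive $m=2^d$ colors according to the parities of the indices of the cubes.

In this setting we can take $\Theta=CH/\delta$. From now on, constants depend only on $d$ and $r$. The stiffness matrix of the inner product $(v,w)=\int_\Omega\nabla v\cdot\nabla w$ is
$$(Av)(x)=h^{d-2}\sum_{x'\sim x}\big(v(x)-v(x')\big),$$
where the sum runs over the $2d$ neighbors along the axes.

Let $\mathcal Q$ be the family of coarse cubes contained in $[1/3,2/3]^d$ whose centers lie on $\Gamma$. Their number $J$ satisfies $cH^{-\gamma}\le J\le H^{-\gamma}$. The *sites* of $Q\in\mathcal Q$ are the $3^\gamma$ points of $\Gamma$ in the interior of $Q$ whose coordinates are multiples of $H/4$.

Let $\rho$ be a positive multiple of $h$ such that $R=H/\rho$ satisfies
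$$R\ge R_0,\qquad\omega(R)\le\omega(2R_0)H^{d-2-\gamma}. \tag{5.1}$$
The *core* of a site $z$ is $\{x\in\Gamma_h:|x-z|_\infty<\rho\}$. Let $P$ be the set of all $x\in\Gamma_h$ with $|x-z|_\infty<2\rho$ for some site $z$. We write
$$s=\lambda h^\gamma,\qquad\kappa=\kappa(\rho),\qquad\xi_*=\lambda\rho^{\gamma+2-d}.$$
By (5.1), $J\kappa\ge c$. Also, every core $S$ satisfies $s\,\#S\ge\lambda\rho^\gamma=\xi_*\rho^{d-2}$.

For $\sigma\in\{0,1\}$ we consider the energy
$$E(v)=\tfrac12\|v\|^2+s\sum_{x\in P}|v(x)|+\sigma s\sum_{x\in\Gamma_h\setminus P}\big(|v(x)|-v(x)\big). \tag{5.2}$$
For $\sigma=1$, this is the friction problem with the constant bound $\lambda$ on all of $\Gamma$, and with a load equal to $0$ on $P$ and to $\lambda$ on the rest of $\Gamma$. For $\sigma=0$, there is no load and the friction acts only on $P$. Both problems satisfy (4.2) and (2.1) with $\alpha=\beta=1$. Their solution is $u=0$, so $\mathcal E_n=E(u^n)$.

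Finally, let $\ell=0$ if $\gamma=d$, and $\ell(x)=x_d-1/2$ if $\gamma=d-1$. We denote by $\langle v\rangle_Q$ the arithmetic mean of $v$ over the fine nodes of $\partial Q$. Notice that $\ell=0$ on $\Gamma$, $A\ell=0$ at interior nodes, and $\langle\ell\rangle_Q=0$ for $Q\in\mathcal Q$.

**Lemma 5.1.** *If $R_0$ is large enough, then for all $v\in V_0$ and $Q\in\mathcal Q$ there are a number $b$ and a core $S\subset Q$ such that $v$ does not change sign on $S$ and*
$$\max_Q|v-b\ell|\le14\min_S|v|. \tag{5.3}$$

*Proof.* We use coordinates in which $Q=[0,1]^d$, with center $o$ and main diagonal from $\mathbf 0$ to $\mathbf 1$. For every vertex $p$, the function $v$ is affine on the convex hull of $\mathbf 0,p,\mathbf 1$.

If $\gamma=d$, we take $b=0$ and use $v(p)=2v((o+p)/2)-v(o)$. If $\gamma=d-1$, the site $z_p=o+\frac14(p-p_d\mathbf 1)$ lies in this convex hull, and
$$v(p)-\big(p_d-\tfrac12\big)\big(v(\mathbf 1)-v(\mathbf 0)\big)=4v(z_p)-3v(o).$$
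In both cases we obtain a number $b$ with $\max_Q|v-b\ell|\le7|v(z)|$, where $z$ is a site of $Q$ at which $|v|$ is largest.

In the original coordinates, $v-b\ell$ therefore has Lipschitz constant at most $C|v(z)|/H$ on $Q$, and it equals $v$ on $\Gamma$. For large $R_0$ we get $|v-v(z)|\le|v(z)|/2$ on the core of $z$. □

The next lemma is a discrete version of the usual barrier argument for dead cores.

**Lemma 5.2.** *There is $c_0>0$ with the following property. Let $Q\in\mathcal Q$, and let $y\in V_h$ minimize (5.2) with respect to the values at the interior nodes of $Q$. If $\langle|y-b\ell|\rangle_Q\le c_0\xi_*$ for some $b\in\mathbf R$, then*
$$y=0\quad\text{and}\quad|Ay|\le s/2\quad\text{on all the cores of } Q. \tag{5.4}$$

*Proof.* Consider the nodal function $Y=|y-b\ell|$. At the interior nodes of $Q$, we have $AY\le\operatorname{sgn}(y-b\ell)\,Ay$ where $Y>0$, and $AY\le0$ where $Y=0$. The optimality conditions for $y$ then give
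$$AY\le0\ \text{ in the interior of } Q,\qquad AY\le-s\ \text{ at the nodes of } P\cap Q\text{ where } Y>0. \tag{5.5}$$

Put $M=H/h$. In lattice coordinates, the discrete Poisson kernel of $Q$, for a boundary node $x'$ with $x'_d=M$, is
$$\Big(\frac2M\Big)^{d-1}\sum_{k\in\{1,\dots,M-1\}^{d-1}}\frac{\sinh(\mu_kx_d)}{\sinh(\mu_kM)}\prod_{j<d}\sin\frac{\pi k_jx_j}M\,\sin\frac{\pi k_jx'_j}M,$$
where $\cosh\mu_k=1+\sum_{j<d}(1-\cos(\pi k_j/M))$; see [10, Section 8.1]. We have $\mu_k\ge c|k|/M$. So, for $x_d\le7M/8$, the terms of the sum are bounded by $e^{-c|k|}$, and the kernel is at most $CM^{1-d}$. The other faces are treated in the same way. By (5.5) and the maximum principle, $Y\le C\langle Y\rangle_Q$ at distance at least $H/8$ from $\partial Q$. We choose $c_0$ so that $Y\le\xi_*/(8d)$ there.

Let $x^0$ be a node of a core and $B=\{x:|x-x^0|_\infty\le\rho\}$. The cube $B$ is at distance at least $H/8$ from $\partial Q$, and its interior nodes on $\Gamma$ belong to $P$. Define
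$$\Phi(x)=\frac\lambda{4d}|x-x^0|^2\quad\text{if }\gamma=d,$$
$$\Phi(x)=\frac\lambda4\Big(|\ell(x)|-\frac{\ell(x)^2}{2\rho}+\frac{\sum_{j<d}(x_j-x^0_j)^2}{2(d-1)\rho}\Big)\quad\text{if }\gamma=d-1.$$
Then $\Phi\ge0$ in $B$, $\Phi(x^0)=0$, and $\Phi\ge\xi_*/(8d)$ on $\partial B$. Moreover, $A\Phi=-s/2$ on $\Gamma$ and $A\Phi=0$ off $\Gamma$.

The nodes of $B$ where $Y>\Phi$ are interior, and $A(Y-\Phi)\le0$ at these nodes by (5.5). The maximum principle shows that there are none. Hence $y(x^0)=0$ and
$$|Ay(x^0)|\le h^{d-2}\sum_{x\sim x^0}Y(x)\le-A\Phi(x^0)=s/2.\qquad\square$$

### 5.2 Slowly converging iterates

**Proposition 5.1.** *Consider (5.2) in the model setting, with $\sigma\in\{0,1\}$ and with $\rho$ satisfying (5.1). There are constants $c_1,c_2,c_3>0$ such that, for every $0<\xi\le c_1\xi_*$, there is an initial guess $u^0$, vanishing on $P$, for which*
$$\mathcal E_0\le CJ\kappa\xi^2\qquad\text{and}\qquad\mathcal E_n\ge c_2J\kappa\xi^2\quad\text{for } 0\le n\le N:=c_3\frac H\delta\,\omega(R). \tag{5.6}$$

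*Proof. Step 1: the initial guess.* Let $\zeta:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\zeta=0$ on $[0,2\rho]$. For $d\ge3$, it increases linearly to 1 on $[2\rho,4\rho]$. For $d=2$, it equals $\ln(t/(2\rho))/\ln(H/(8\rho))$ on $[2\rho,H/4]$. At the fine nodes we set
$$u^0(x)=\xi\min\Big\{3\operatorname{dist}(x,\partial\Omega),\ \min_z\zeta(|x-z|_\infty)\Big\},$$
where $z$ runs over all the sites. Then $u^0\ge0$, $u^0=0$ on $P$, and $u^0=\xi$ on $\partial Q$ for every $Q\in\mathcal Q$.

Along a mesh edge, the squared difference of a minimum is at most the sum of the squared differences of its entries. Each site contributes at most $C\kappa\xi^2$ to $\|u^0\|^2$. Therefore
$$\mathcal E_0=\tfrac12\|u^0\|^2\le C\xi^2(1+J\kappa)\le CJ\kappa\xi^2.$$

If $N<1$, only $n=0$ has to be considered, and Step 6 applies directly to $u^0$. We assume from now on that $N\ge1$.

*Step 2: cubes which dissipate little energy.* The problem for one color splits into independent problems on its subdomains. For $Q\in\mathcal Q$, let $y^n$ be $u^n$ plus the undamped correction computed on $Q^\delta$. Let $Q^+$ be the union of $Q$ and the adjacent cubes. Put
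$$g_n=E(u^n)-E(y^n),\qquad a_n^2=\sum_{i=0}^m|w_i^{n+1}|_{1,Q^+}^2,\qquad D(Q)=\sum_{n\ge0}(g_n+a_n^2).$$
Summing (3.2) over $n$, we get $\sum_{Q\in\mathcal Q}D(Q)\le C\mathcal E_0$. So at least $J/2$ cubes satisfy
$$D(Q)\le C_2\kappa\xi^2, \tag{5.7}$$
with $C_2$ independent of $c_1$ and $c_3$. We fix such a cube.

*Step 3: the local corrections on $\partial Q$.* Consider a face of $Q$ and a function $w\in V_i$, $i\ge1$. Because of the coloring, $w$ vanishes on one of the two parallel hyperplanes at distance $\delta$ from this face. The Cauchy–Schwarz inequality along the normal mesh lines gives
$$\langle|w|\rangle_Q^2\le C\delta H^{1-d}|w|_{1,Q^+}^2.$$
By (5.7), for $n\le N$ and $c_3$ small enough,
$$\sum_{k=0}^n\sum_{i=1}^m\langle|w_i^{k+1}|\rangle_Q\le C\big(\delta H^{1-d}(n+1)D(Q)\big)^{1/2}\le C\xi\Big(\frac{2N\delta}{H\omega(R)}\Big)^{1/2}\le\frac\xi4 .$$
Let $U^n=\tau\sum_{k=1}^nw_0^k\in V_0$ be the accumulated coarse correction. We have shown that
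$$\langle|u^n-\xi-U^n|\rangle_Q\le\xi/4,\qquad\langle|y^n-\xi-U^n|\rangle_Q\le\xi/4\qquad\text{for } n\le N. \tag{5.8}$$

*Step 4: the coarse corrections while the cores stick.* We say that $Q$ *sticks at step $k$* if $y^k$ satisfies (5.4). Write (5.2) as $\frac12\|v\|^2+\sum_x\psi_x(v(x))$. Then
$$g_k=\tfrac12\|u^k-y^k\|^2+\sum_{x\in Q^\delta}\Big[\psi_x(u^k(x))-\psi_x(y^k(x))+(Ay^k)(x)\big(u^k(x)-y^k(x)\big)\Big].$$
Every bracket is nonnegative by the optimality of $y^k$. If $Q$ sticks at step $k$, it follows that
$$s\sum_{x\in S}|u^k(x)|\le2g_k\quad\text{for every core } S\subset Q. \tag{5.9}$$
The cores of $Q$ meet no other subdomain. Hence, in the same case,
$$u^{k+1}=(1-\tau)u^k+\tau w_0^{k+1}\quad\text{on these cores}. \tag{5.10}$$

Suppose that $Q$ sticks at steps $0,\dots,j$. From (5.7), (5.9) and $\kappa\le\rho^{d-2}$, we obtain, for small $c_1$,
$$\sum_{k=0}^j\frac1{\#S}\sum_{x\in S}|u^k(x)|\le\frac{2D(Q)}{\xi_*\rho^{d-2}}\le2C_2c_1\xi\le\frac\xi{56}. \tag{5.11}$$
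By (5.10), and since $u^0=0$ on $P$, we have $U^j=u^j+\tau\sum_{k<j}u^k$ on the cores. So the mean of $|U^j|$ on each core is at most $\xi/56$. Lemma 5.1 gives a number $b_j$ with
$$\max_Q|U^j-b_j\ell|\le\xi/4. \tag{5.12}$$

*Step 5: the cube sticks at every step $n\le N$.* We take $c_1\le c_0/3$. For $n=0$, the claim follows from (5.8) and Lemma 5.2.

Suppose that it holds at steps $0,\dots,n-1$. Estimate (5.12) controls $U^{n-1}$, and it remains to bound the last increment $v=\tau w_0^n$. Let $b$ and $S$ be given by Lemma 5.1 for $v$, and let $z$ be the site of $S$. Let $\chi\in V_h$ have the nodal values $(1-|x-z|_\infty/\rho)_+$. Then $\chi=0$ on $\Gamma_h\setminus S$, and
$$s\sum_{x\in S}\chi(x)\ge\tfrac12\xi_*\rho^{d-2},\qquad\|\chi\|^2\le C\rho^{d-2}.$$
We can therefore fix $0<c_4\le c_0/28$, depending only on $d$, such that $t=c_4\xi_*$ satisfies
$$\frac{ts}2\sum_{x\in S}\chi(x)-t^2\|\chi\|^2\ge\frac{c_4}8\,\xi_*^2\rho^{d-2}. \tag{5.13}$$

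We claim that $\min_S|v|<t$. Otherwise $v\ge t$ on $S$, or $v\le-t$ on $S$. We treat the first case; in the second, one replaces $\chi$ by $-\chi$ in the comparison function. By (5.10), on $S$,
$$|u^n|-|u^n-t\chi|\ge t\chi-2|u^{n-1}|.$$
Since $Q$ sticks at step $n-1$, and $Ay^{n-1}=0$ at the nodes of $Q$ off $\Gamma$, we also have
$$|(y^{n-1},\chi)|\le\frac s2\sum_{x\in S}\chi(x).$$
The function $u^n-t\chi$ is admissible in the problem which defines $y^n$. Using (5.9), we get
$$\begin{aligned}g_n&\ge E(u^n)-E(u^n-t\chi)\ge t(u^n,\chi)-\frac{t^2}2\|\chi\|^2+ts\sum_{x\in S}\chi(x)-4g_{n-1}\\&\ge\frac{ts}2\sum_{x\in S}\chi(x)-t^2\|\chi\|^2-\frac12|u^n-y^{n-1}|_{1,Q}^2-4g_{n-1}.\end{aligned}$$
Moreover, $|u^n-y^{n-1}|_{1,Q}^2\le Ca_{n-1}^2$. Together with (5.13) and (5.7), this gives
$$c_4\,\xi_*^2\rho^{d-2}\le CD(Q)\le Cc_1^2\,\xi_*^2\rho^{d-2},$$
which is false for small $c_1$. The claim is proved.

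Consequently, $\max_Q|v-b\ell|\le14t\le c_0\xi_*/2$. Since $U^n=U^{n-1}+v$, estimates (5.8) and (5.12) yield
$$\langle|y^n-(b_{n-1}+b)\ell|\rangle_Q\le\tfrac32\xi+\tfrac12c_0\xi_*\le c_0\xi_* .$$
By Lemma 5.2, $Q$ sticks at step $n$.

*Step 6: the remaining energy.* Let $n\le N$. From (5.8), (5.12) and $\langle\ell\rangle_Q=0$, we have $\langle u^n\rangle_Q\ge\xi/2$. By (5.11), the mean of $u^n$ on a core is at most $\xi/56$.

Each of these two means differs from the integral mean of $u^n$ over $Q$ by at most $C\kappa^{-1/2}|u^n|_{1,Q}$. For the core this is Lemma 4.1. For $\partial Q$ it follows from the trace and Poincaré inequalities and from $\kappa\le H^{d-2}$. Hence $|u^n|_{1,Q}^2\ge c\kappa\xi^2$. Summing over the cubes which satisfy (5.7), we obtain (5.6). □

### 5.3 Optimality of the convergence rates

**Theorem 5.1.** *There are constants $c>0$ and $K>1$, depending only on $d$ and $r$, with the following property. For all $h,H,\delta$ of the model setting, all $\lambda>0$ and all $0<\varepsilon\le c\,\mathcal E_*$, there exist a problem (5.2) with constant friction bound ($\sigma=1$) and an initial guess such that*
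$$\mathcal E_0\le K\varepsilon\qquad\text{and}\qquad\mathcal E_n\ge\varepsilon\quad\text{for all } n\le c\,\frac H\delta\,\Lambda(\varepsilon). \tag{5.14}$$
*Hence, over the problems satisfying (4.2) and (2.1) with $\alpha=\beta=1$, the worst-case number of iterations needed to pass from $\mathcal E_0\le K\varepsilon$ to $\mathcal E_n<\varepsilon$ lies between two constant multiples of $(H/\delta)\Lambda(\varepsilon)$.*

*Proof.* Let $0<c'\le1$ be a constant to be chosen, and define $R_1\ge1$ by $\omega(R_1)=\max\{1,c'\Lambda(\varepsilon)\}$. Then $R_1\le H/h$. Let $\rho$ be the largest multiple of $h$ not exceeding $H/\max\{R_0,R_1\}$. The ratio $R=H/\rho$ satisfies $\max\{R_0,R_1\}\le R\le2R_0R_1$. Thus (5.1) holds, and
$$c'\Lambda(\varepsilon)\le\omega(R)\le\omega(2R_0)\max\{1,c'\Psi(\mathcal E_*/\varepsilon)\}. \tag{5.15}$$

Define $\xi$ by $c_2J\kappa\xi^2=\varepsilon$. Proposition 5.1 gives (5.14) provided that $\xi\le c_1\xi_*$, that is, provided that
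$$\varepsilon\le c_1^2c_2\,J\kappa\xi_*^2. \tag{5.16}$$
Direct substitution shows that
$$J\kappa\xi_*^2\ge c\,\mathcal E_*\,\omega(R)^{-\nu}\quad\text{if } d\ge3,\qquad J\kappa\xi_*^2\ge c\,\mathcal E_*\frac{R^{-2\gamma}}{\omega(R)}\ge c\,\mathcal E_*e^{-5\omega(R)}\quad\text{if } d=2.$$
By (5.15), the ratio $\omega(R)/\Psi(\mathcal E_*/\varepsilon)$ is smaller than any prescribed constant once $c'$ and $\varepsilon/\mathcal E_*$ are small. For $d\ge3$, this gives (5.16) at once. For $d=2$, making the ratio at most $1/10$ gives $J\kappa\xi_*^2\ge c(\varepsilon\mathcal E_*)^{1/2}$, and (5.16) follows for small $\varepsilon/\mathcal E_*$.

The upper bound on the number of iterations follows from (4.7), because $\Lambda(\mathcal E_n)\le\Lambda(\varepsilon)$ as long as $\mathcal E_n\ge\varepsilon$. □

To show that (4.9) is sharp, we also need slow convergence over many successive reductions of the error.

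**Theorem 5.2.** *For all $h,H,\delta$ of the model setting and all $\lambda>0$, there exist a problem (5.2) with $\sigma=0$ and an initial guess such that $\mathcal E_0\le\mathcal E_*$ and*
$$\mathcal E_n\ge c\lambda^2h^{2\gamma+2}\exp\Big(-\frac{Cn\delta}{H\Lambda_\infty}\Big)\quad\text{for all } n\ge0. \tag{5.17}$$

*Proof.* We choose $\rho$ as in the previous proof, now with $\omega(R_1)=\Lambda_\infty$. Let $X=\{v\in V_h:v=0\text{ on }P\}$, and let $\Pi_i$ be the orthogonal projection of $X$ onto $V_i\cap X$. Put $|w|_P=\sum_{x\in P}|w(x)|$. We first show that the algorithm is linear on a small ball of $X$.

For each $w\in V_i$ there is $\tilde w\in V_i\cap X$ with $\max|w-\tilde w|\le C|w|_P$. For $i\ge1$, we set the values on $P$ to zero. For $i=0$, Lemma 5.1 gives numbers $b_Q$ with
$$\max_Q|w-b_Q\ell|\le14\sum_{x\in P\cap Q}|w(x)|.$$
If $\gamma=d-1$, we have $|\ell|=H/2$ at the vertices of these cubes. Comparing at common vertices along a chain of distinct adjacent cubes, we find $H|b_Q-b_{Q'}|\le C|w|_P$ for all $Q,Q'\in\mathcal Q$. So, for either $\gamma$, there is a single $b$ with $|w-b\ell|\le C|w|_P$ on all the cubes of $\mathcal Q$. We obtain $\tilde w$ by replacing the values of $w$ at their vertices with those of $b\ell$.

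Let $v\in X$ and $y=v-\Pi_iv$. Then $(y,\tilde w)=0$ and $\|y\|\le\|v\|$. By the inverse inequality, for $w\in V_i$,
$$E(y+w)-E(y)\ge(y,w-\tilde w)+s|w|_P\ge\big(s-Ch^{-1}\|v\|\big)|w|_P .$$
Hence the correction in $V_i$ is $-\Pi_iv$ whenever $\|v\|\le c_5\lambda h^{\gamma+1}$, for a suitable $0<c_5\le1$. On this ball of $X$, the iteration is given by the symmetric positive semidefinite contraction $I-\tau\sum_i\Pi_i$, and $\mathcal E_n=\frac12\|u^n\|^2$.

Let $q$ be the largest eigenvalue of this operator. Proposition 5.1, with $\xi$ small, gives $q^{2\lfloor N\rfloor}\ge c$, where $N\ge c_3H\Lambda_\infty/\delta$. The nodal basis function at the center of a corner cube belongs to $X$ and is orthogonal to all the local spaces but one. Thus $q\ge1-2\tau\ge1/2$. The two bounds give $q^2\ge e^{-C/N}$. It remains to take for $u^0$ a corresponding eigenvector of norm $c_5\lambda h^{\gamma+1}$. □

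**Corollary 5.1.** *Let $W(n)$ be the supremum of $\mathcal E_n/\mathcal E_*$ over the meshes of the model setting with $\delta=H/8$, the problems satisfying (4.2) and (2.1) with $\alpha=\beta=1$, and the initial guesses with $\mathcal E_0\le\mathcal E_*$. Then, for all $n\ge1$,*
$$c\,n^{-\nu}\le W(n)\le Cn^{-\nu}\quad\text{if } d\ge3,\qquad c\,e^{-C\sqrt n}\le W(n)\le Ce^{-c\sqrt n}\quad\text{if } d=2.$$

*Proof.* The upper bounds follow from (4.8) and (4.9).

For $d\ge3$, we take $\varepsilon=c''\mathcal E_*n^{-\nu}$ with a small constant $c''$. We choose $H$ and $h/H$ so small that $\Lambda(\varepsilon)=\Psi(\mathcal E_*/\varepsilon)=(c'')^{-1/\nu}n$. Then Theorem 5.1 gives $\mathcal E_0\le\mathcal E_*$ and $\mathcal E_n\ge\varepsilon$.

For $d=2$, we choose both $1/H$ and $\ln(H/h)$ between $\sqrt n$ and $C\sqrt n$. Then $\Lambda_\infty\ge\sqrt n$ and $h\ge e^{-C\sqrt n}$, and (5.17) gives the result. □

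**Remark 5.1.** Let $d=3$, $\lambda=1$ and $\mathcal E_0\le1$ in the model setting, with $h/H$ small. Suppose that we stop when $\mathcal E_n<h^2$, which corresponds to an accuracy $O(h)$ in $H^1$.

For volume friction, (4.8) shows that
$$C\,\frac H\delta\Big(\ln\frac1h+\Big(\frac Hh\Big)^{2/5}\Big)$$
iterations suffice. By Theorem 5.1, $c(H/\delta)(H/h)^{2/5}$ iterations are necessary in the worst case if $h\ge H^6$.

For surface friction, $\Psi(\mathcal E_*/h^2)=(H/h)^{2/3}H^{-1/3}$, and so $\Lambda(h^2)=\min\{H/h,1/H\}$. If $h\ge H^2$, the whole factor $H/h$ of the earlier estimates can therefore appear before this accuracy is reached.

**Remark 5.2.** The lower bounds are worst-case statements. The examples depend on the meshes and on $\varepsilon$ or $n$, and their data vary on the scale $\rho$. For a fixed discrete problem the convergence is always geometric. In the case $\gamma=d-1$, the upper bounds include friction on the boundary, whereas the examples use an interior plane. We have not treated additional constraints, vector-valued friction or the quasi-variational inequalities of [1].
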